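# Stopping Sets Give Approximate Pseudocodewords in Every Small Relaxation of a Random Regular LDPC Code

Claude

*Autonomous unpublished manuscript*

***Abstract*—On the binary erasure channel, the linear programming (LP) decoder of Feldman, Wainwright, and Karger performs exactly as well as belief propagation (BP). A converse is proved that applies to arbitrary linear and semidefinite relaxations of a random regular low-density parity-check (LDPC) code of length $n$. Fix degrees $d_c>d_v\geqslant 3$ and an erasure probability above the BP threshold. For some $\gamma>0$, every relaxation of size at most $\exp(\gamma n^{2/5})$ comes, with high probability, within distance $\exp(-\gamma n^{2/5})$ of a vector that matches all unerased bits and is undecided on nearly all of the largest stopping set. The relaxation may use auxiliary variables and may depend on the code in any way, but it is fixed before transmission.**

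**It follows that the BP threshold is the exact threshold for relaxations whose size and inverse solver tolerance are $\exp(o(n^{2/5}))$. If such a relaxation is solved exactly, then above this threshold one flipped bit among the unerased bits defeats it with constant probability. Exact solution on the pure erasure channel is not covered.**

**For codes of large dual distance, including Reed–Muller codes of rate near $1/2$, a stretched-exponential bound of the same kind holds at every positive erasure probability.**

***Index Terms*—Belief propagation (BP), erasure channel, extended formulations, low-density parity-check (LDPC) codes, LP decoding, pseudocodewords, semidefinite programming, stopping sets.**

## I. Introduction

Feldman, Wainwright, and Karger [1] proposed to decode a binary linear code by minimizing the negative log-likelihood over a polytope that contains the codewords. On the binary erasure channel (BEC), their linear program fails on the same erasure patterns as BP, namely those that contain a stopping set [1, Theorem 12]. Their polytope is only one relaxation among many. One can add redundant checks, introduce state variables, or apply lift-and-project. They asked how complex a decoder must become before it does better than BP [1, Section VIII].

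In this paper, we give a lower bound for this question on the BEC that applies to all linear and semidefinite relaxations at once. For a random regular LDPC code, we show that the pseudocodeword produced by a stopping set survives, almost unchanged, in every relaxation of size up to $\exp(\gamma n^{2/5})$ (Theorem 8). This holds for all degrees $d_c>d_v\geqslant3$ and at every fixed erasure probability above the BP threshold.

The point that we find differs from the unerased bits by at most $\exp(-\gamma n^{2/5})$ in total. This has two consequences.

- A relaxation that surpasses the BP threshold must have stretched-exponential size, or must be solved to stretched-exponentially small tolerance. Below that threshold, the linear-size LP of [1] with tolerance $1/n$ is enough (Corollary 10).
- Above the threshold, a relaxation of size up to $\exp(\gamma n^{2/5})$ fails with constant probability if one unerased bit is flipped, even when it is solved exactly (Corollary 11).

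The relaxation must be chosen before the channel output is seen. We do not rule out a small relaxation that surpasses BP on the pure BEC by relying on exact arithmetic.

### A. Relation to Iterative Algorithms

Maximum-likelihood (ML) decoding on the BEC is Gaussian elimination, and it can be much better than BP. For the $(3,6)$ ensemble, the BP threshold is about $0.429$ and the ML threshold is about $0.488$ [4], [5]. Between these values there is no computational obstacle to decoding. Our result shows that the obstacle met by BP, the stopping set [2], is nevertheless shared by all small convex relaxations, in the sense above.

### B. Previous Results

Several specific ways of tightening the LP have been studied. Schwartz and Vardy [6] count the redundant checks needed to remove small stopping sets. Bazzi and Audah [7] give conditions under which redundant checks do not improve the LP threshold on the binary-symmetric channel. On the same channel, Ghazi and Lee [8] show that linearly many rounds of the Sherali–Adams hierarchy correct only an $O(1/d_c)$ fraction of errors, and they prove the same for the Lasserre hierarchy for infinitely many $d_c$. These results do not cover arbitrary formulations.

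Lower bounds for arbitrary formulations go back to Yannakakis [9], and in the semidefinite case to Lee, Raghavendra, and Steurer [10]. The closest works are two recent papers, and we use an idea from each. Kothari and Lin [11] approximate a noisy positive semidefinite function by a sum of squares, by repeatedly splitting off a square and keeping a conditional variance. Pelleriti and Pokutta [12] combine such an approximation with a truncated kernel on strings of bounded independence. They obtain exponential bounds for a fixed system of linear equations.

Two things prevent a direct application of these results. First, they flip bits at random. With $D$-wise independence, the bound of [12] is void unless the flip probability is well above $D^{-2/3}$, so at least $n^{1/3}$ bits are disturbed. We show that erasures alone provide the necessary smoothing (Theorem 4). Second, an LDPC code is not even $d_c$-wise independent. We show that above the BP threshold, the bits recovered by BP are local functions of parameters that do have the required independence (Lemma 9). This step is similar in spirit to the sparse bases found for random XOR formulas in [13].

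### C. Outline

Section II reviews the channel and density evolution. Section III defines relaxations and the tests that we apply to them. Section IV constructs approximate pseudocodewords in a general linear code. Section V proves the results on LDPC codes, and Section VI lists open questions. Two longer proofs are deferred to the appendices.

## II. Background

We write bits as $\pm1$, and put $\chi_u(x)=\prod_{i\in u}x_i$. A *dual word* of a linear code $\mathcal C\subseteq\{\pm1\}^n$ is a set $u$ such that $\chi_u=1$ on $\mathcal C$. The sum of two sets is their symmetric difference. If each check of a factor graph is identified with its neighborhood, then the dual words are the sums of checks.

Fix $d_c>d_v\geqslant3$. A *random regular code* is defined by a uniformly random simple factor graph $G$ with $n$ variable nodes of degree $d_v$ and $m=nd_v/d_c$ check nodes of degree $d_c$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

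### A. Channel Assumptions

A uniformly random codeword $c$ is sent, and each bit is erased independently with probability $\alpha$. The received word is $y\in\{0,\pm1\}^n$, where $0$ denotes an erasure. A *stopping set* is a set of erased bits that no check meets exactly once. BP recovers precisely the bits outside the largest stopping set, which we call $U$ [2].

### B. Density Evolution

For $0<\xi\leqslant1$, define

$$\psi(\xi)=1-(1-\xi)^{d_c-1},\qquad \lambda(\xi)=(d_v-1)(d_c-1)\frac{\xi(1-\xi)^{d_c-2}}{\psi(\xi)}.$$

The BP threshold $\alpha_{\mathrm{BP}}$ is the minimum of $\xi/\psi(\xi)^{d_v-1}$. The logarithmic derivative of this ratio is $(1-\lambda(\xi))/\xi$. Moreover,

$$\lambda(\xi)=(d_v-1)(d_c-1)\Big/\sum_{j=0}^{d_c-2}(1-\xi)^{-j}$$

decreases strictly from $d_v-1$ to $0$. Hence, for $\alpha\in(\alpha_{\mathrm{BP}},1]$, the largest solution $\xi_\alpha$ of $\xi=\alpha\psi(\xi)^{d_v-1}$ is continuous and increasing in $\alpha$, and

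$$\lambda(\xi_\alpha)<1. \tag{1}$$

Put $\psi_\alpha=\psi(\xi_\alpha)$. We use the following standard facts [3], [4, Chapter 3], [5]. On the infinite regular tree, the limiting variable-to-check and check-to-variable messages of BP are erased with probabilities $\xi_\alpha$ and $\psi_\alpha$. For $\alpha\in(\alpha_{\mathrm{BP}},1)$, let $m_j$ be the number of checks with exactly $j$ neighbors in $U$. Then w.h.p.

$$|U|=\alpha\psi_\alpha^{d_v}n+o(n),\qquad m_j=\binom{d_c}{j}\xi_\alpha^j(1-\xi_\alpha)^{d_c-j}m+o(n)\quad(j\geqslant2). \tag{2}$$

## III. Decoding With Convex Relaxations

### A. Relaxations and Their Size

*Definition 1:* A *relaxation of $\mathcal C$ of size $s$* is a set $P$, with $\mathcal C\subseteq P\subseteq[-1,1]^n$, of the form

$$P=\{\pi(X):X\in\mathcal L,\ X\succeq0\}.$$

Here $\mathcal L$ is an affine space of real symmetric $s\times s$ matrices and $\pi$ is an affine map.

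An LP with $s$ inequalities, and any number of auxiliary variables and equations, is a special case: place its slacks on the diagonal. For a regular LDPC code, the polytope of [1] has size $O(n)$. The definition assumes no symmetry and no bound on the coefficients.

We will use the following normal form, a variant of the rescaling of Briët, Dadush, and Pokutta [14].

*Proposition 2:* Let $P$ be a relaxation of size $s$. There are symmetric matrices $B(x)$, $x\in\mathcal C$, of a common order at most $s$, such that:

i) $0\preceq B(x)\preceq s\,\mathrm{Id}$;

ii) $\mathrm{Id}$ is a convex combination of the $B(x)$;

iii) if real weights satisfy $\sum_x w_x=1$ and $\sum_xw_xB(x)\succeq0$, then $\sum_xw_xx\in P$.

*Proof:* Choose a feasible matrix $X(x)$ with $\pi(X(x))=x$ for each codeword. Restrict all these matrices to the sum of their ranges. Let $\overline X$ be a convex combination of them with maximum determinant, and set $B(x)=\overline X^{-1/2}X(x)\overline X^{-1/2}$. Then ii) holds. Optimality of $\overline X$ gives $\operatorname{tr}\overline X^{-1}(X(x)-\overline X)\leqslant0$, so $\operatorname{tr}B(x)\leqslant s$, which proves i). Under the hypothesis of iii), the matrix $\sum_xw_xX(x)$ lies in $\mathcal L$ and is positive semidefinite. □

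### B. Decoding Success

The decoder minimizes

$$\operatorname{cost}(x)=\sum_{j:\,y_j\neq0}(1-y_jx_j)$$

over $x\in P$. On the BEC, the minimum is zero and is attained at $c$. We say that $P$ *decodes bit $i$ at tolerance $\tau$* if every $x\in P$ with $\operatorname{cost}(x)\leqslant\tau$ has $c_ix_i\geqslant1/2$.

We also consider exact minimization when a few unerased bits are flipped. In that case we declare failure only if some point of $P$ has strictly smaller cost than $c$.

The codeword polytope passes both tests whenever the relevant bit is determined. Indeed, if the unerased bits determine bit $i$, then $1-c_ix_i\leqslant\operatorname{cost}(x)$ for all codewords $x$, and hence on their convex hull. So bit $i$ is decoded at tolerance $1/2$. The same inequality shows that if such an erased bit is instead received flipped, then $c$ remains a minimizer.

## IV. Approximate Pseudocodewords

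The conditional expectation of $B(x)$ given the unerased bits is positive semidefinite, but it may simply equal $B(c)$. We will truncate it to low degree. The truncation still reproduces the unerased bits exactly, and it ignores long dual words. The main task is to show that it remains almost positive semidefinite.

### A. Erasing and Revealing

Fix a finite index set $I$. Let $\Omega_p$ be the space $\{0,\pm1\}^I$ in which each coordinate is, independently, a uniform sign with probability $p$ and zero otherwise. A function on $\Omega_p$ has *degree at most $D$* if, for each fixed set of nonzero coordinates, it is a polynomial of degree at most $D$ in their signs. For symmetric matrix-valued functions we write $\langle F,F'\rangle=\mathbb E\operatorname{tr}FF'$ and $\|F\|=\langle F,F\rangle^{1/2}$.

For $p<p'$, we obtain $\omega\in\Omega_p$ from $\omega'\in\Omega_{p'}$ by erasing each nonzero coordinate independently with probability $1-p/p'$. This coupling defines two operators,

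$$(W^\uparrow F)(\omega')=\mathbb E[F(\omega)\mid\omega'],\qquad (W^\downarrow F)(\omega)=\mathbb E[F(\omega')\mid\omega].$$

They are adjoint to each other. Both preserve positive semidefiniteness, and neither increases norms or degrees.

*Lemma 3:* There is an absolute constant $C$ with the following property. Let $0<\eta<1$, $0<\epsilon\leqslant1/2$, and $0<p<p'\leqslant 1$ with $p'/p\geqslant e^{\eta/2}$. Suppose that $D\geqslant C\eta^{-3/2}\ln^{5/2}(s/\epsilon)$. Let $W$ be $W^\uparrow$ or $W^\downarrow$, and let $F$ take positive semidefinite values of order at most $s$. Then there is a function $Q\succeq0$ of degree at most $D$ such that

$$\|WF-Q\|\leqslant\epsilon\|F\|.$$

*Proof:* See Appendix I. □

### B. Truncated Conditional Expectations

For $x\in\{\pm1\}^I$ and $S\subseteq I$, let $x_S$ be the vector obtained by setting the coordinates outside $S$ to zero.

*Theorem 4:* There is an absolute constant $C_0$ with the following property. Let $0<\eta<1$, $0<\theta\leqslant1/2$, and

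$$D\geqslant C_0\,\eta^{-3/2}\ln^{5/2}(s/\theta). \tag{3}$$

Let $(x,B)$ be a random pair in which $x\in\{\pm1\}^I$ is $2D$-wise uniform and $B$ is a symmetric matrix of order at most $s$ with $0\preceq B\preceq s\,\mathrm{Id}$. Define

$$L(\omega)=\sum_{u\subseteq I,\ |u|\leqslant D}\mathbb E[B\chi_u(x)]\,\chi_u(\omega).$$

Let $S$ be independent of $x$ and contain each index independently with probability $1-\eta$. Then

$$\Pr[L(x_S)\succeq-\theta\,\mathrm{Id}]\geqslant1-\theta.$$

*Proof:* Put $p=1-\eta$, $p'=1-\eta/2$, and $\epsilon=\frac12(\theta/s)^{3/2}$. Both $1/p'$ and $p'/p$ are at least $e^{\eta/2}$. For large $C_0$, Lemma 3 therefore applies to both pairs $(p',1)$ and $(p,p')$.

The functions $\chi_u(x)$ with $|u|\leqslant D$ are orthonormal. By Bessel's inequality, $\|L\|\leqslant s^{3/2}$ on $\Omega_1$. Since $L$ is multilinear, $W^\downarrow L=L$. The same norm bound thus holds on $\Omega_{p'}$ and $\Omega_p$.

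We first work on $\Omega_{p'}$, where we split $L=L_+-L_-$ into its positive and negative spectral parts. By Lemma 3, there is a function $Q\succeq0$ on $\Omega_1$, of degree at most $D$, with $\|W^\uparrow L_--Q\|\leqslant\epsilon\|L_-\|$. Expanding $Q$ in characters gives

$$\langle L,Q\rangle=\mathbb E\operatorname{tr}BQ(x)\geqslant0.$$

Therefore

$$-\|L_-\|^2=\langle W^\downarrow L,L_-\rangle=\langle L,W^\uparrow L_-\rangle\geqslant-\epsilon s^{3/2}\|L_-\|,$$

and so $\|L_-\|\leqslant\epsilon s^{3/2}$.

This bound concerns fully independent signs, and we must transfer it to the signs $x$. On $\Omega_p$ we have $L=W^\downarrow L_+-W^\downarrow L_-$. Applying Lemma 3 to $L_+$, we obtain a function $Q'\succeq0$ on $\Omega_p$, of degree at most $D$, with

$$\|L-Q'\|^2\leqslant(2\epsilon s^{3/2})^2=\theta^3.$$

For each fixed $S$, the function $\operatorname{tr}(L-Q')^2$ has degree at most $2D$. Its expectation is unchanged when the independent signs are replaced by $x$. Hence $\mathbb E\operatorname{tr}(L(x_S)-Q'(x_S))^2\leqslant\theta^3$. By Markov's inequality, with probability at least $1-\theta$ the matrix $L(x_S)$ is within $\theta$ of $Q'(x_S)\succeq0$ in operator norm. □

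### C. Linear Codes

We allow a set $I_0$ of bits on which we condition without truncation.

*Definition 5:* A pair $(I_0,I)$ of disjoint sets of code bits is *$D$-free* if no dual word contained in $I_0\cup I$ has between $1$ and $2D$ elements in $I$. For $S\subseteq I$, bit $i$ is *$D$-determined by $S$* if $\{i\}+u+v$ is a dual word for some $v\subseteq I_0$ and some $u\subseteq S$ with $|u|\leqslant D$.

*Theorem 6:* Let $\mathcal C$ be a linear code with a $D$-free pair $(I_0,I)$. Let $P$ be a relaxation of size $s$, and let $\eta,\theta,D$ be as in Theorem 4. Choose a uniform codeword $c$. Independently, put each element of $I$ into $S$ with probability $1-\eta$. Set $f_i=c_i$ if bit $i$ is $D$-determined by $S$, and $f_i=0$ otherwise. Then, with probability at least $1-\theta$, some point of $P$ is within $2\theta$ of $f$ in every coordinate.

*Proof:* Condition on the bits of $c$ in $I_0$. Let $x$ be a uniform codeword with those bits, so that $x$ and $c$ have the same conditional law. By freeness, the bits of $x$ in $I$ are $2D$-wise uniform. Take $B=B(x)$ from Proposition 2, and put

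$$K(x)=\sum_{u\subseteq S,\ |u|\leqslant D}\chi_u(c)\chi_u(x).$$

Then $\mathbb E_xK(x)=1$ and $\mathbb E_x[K(x)B(x)]=L(c_S)$.

We claim that $\mathbb E_x[K(x)x]=f$. The term $\chi_u(c)\,\mathbb E_x[\chi_u(x)x_i]$ equals $c_i$ if $\{i\}+u+v$ is a dual word for some $v\subseteq I_0$, and equals zero otherwise. At most one $u$ has this property, because the sum of two such words would contradict freeness. This proves the claim.

By Theorem 4, with probability at least $1-\theta$ we have $L(c_S)+\theta\,\mathrm{Id}\succeq0$. Parts ii) and iii) of Proposition 2 then show that $(f+\theta z)/(1+\theta)\in P$ for some convex combination $z$ of codewords. □

*Corollary 7:* Let $\mathcal C$ have dual distance greater than $2D$, let $P$ be a relaxation of size $s$, and let $0<\alpha<1$ and $0<\theta\leqslant1/2$. Suppose that (3) holds with $\eta=\alpha$. Then, with probability at least $1-\theta$, some point of $P$ is within $2\theta$ of the received word $y$ in every coordinate.

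*Proof:* Apply Theorem 6 with $I_0=\emptyset$ and $I=\{1,\ldots,n\}$. No erased bit is $D$-determined, so $f=y$. □

For example, the Reed–Muller code of length $n=2^k$ and order $\lfloor k/2\rfloor$ has dual distance at least $\sqrt n$. These codes achieve capacity on the BEC under ML decoding [15]. Yet at any fixed $\alpha>0$, a relaxation whose size and inverse tolerance are $\exp(o(n^{1/5}))$ w.h.p. decodes none of the erased bits.

## V. Comparison to Iterative Decoding

### A. Stopping Sets

We now state the main result.

*Theorem 8:* Fix $d_c>d_v\geqslant3$, $\alpha\in(\alpha_{\mathrm{BP}},1)$, and $\delta>0$. There is a $\gamma>0$ such that a random regular code w.h.p. has the following property. Let $P$ be any relaxation of size at most $\exp(\gamma n^{2/5})$. Then w.h.p. over the codeword and the erasures, there are $x\in P$ and a vector $f$ such that:

i) $f_i\in\{c_i,0\}$ for all $i$, and $f_i=c_i$ at every unerased bit;

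ii) $f_i=0$ at all but at most $\delta n$ bits of the largest stopping set;

iii) $\sum_i|x_i-f_i|\leqslant\exp(-\gamma n^{2/5})$.

The $o(1)$ terms do not depend on $P$.

The proof needs a free pair that generates the bits recovered by BP.

*Lemma 9:* Fix $\alpha\in(\alpha_{\mathrm{BP}},1)$ and $\delta>0$. There are constants $\beta_0>0$ and $\ell$ such that, w.h.p. over the graph and the erasures, there is a pair $(I_0,I)$ with the following properties for $D=\lfloor\beta_0n\rfloor$:

a) the pair is $D$-free;

b) each bit outside $U$ equals, on all codewords, a product of bits of $I_0\cup I$ within graph distance $2\ell$ of it;

c) at most $\delta n$ bits of $U$ are $D$-determined by $I$.

*Proof:* See Appendix II. □

*Proof of Theorem 8:* Choose $\alpha'\in(\alpha_{\mathrm{BP}},\alpha)$ so that $\alpha\psi_\alpha^{d_v}-\alpha'\psi_{\alpha'}^{d_v}\leqslant\delta/3$. We generate the erasures in two rounds. The first round has probability $\alpha'$. Let $U'$ be its largest stopping set, and let $(I_0,I)$ be given by Lemma 9 with parameters $\alpha'$ and $\delta/3$. By Markov's inequality, all but an $o(1)$ fraction of graphs have such a pair with conditional probability $1-o(1)$. Fix one of these graphs, and any $P$. When the pair does not exist, the second round simply uses fresh independent erasures.

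When it does exist, we couple the second round to the set $S$ of Theorem 6. This is an elementary case of domination by product measures [16]. Let $M$ be a constant that bounds the number of variables within distance $2\ell$ of any variable, and define $b\in(0,1)$ by

$$(1-\alpha')(1-b)^M=1-\alpha.$$

Form an array whose rows are the code bits and whose columns are the elements of $I$. Put a coin in position $(j,i)$ whenever $j$ and $i$ are within distance $2\ell$. Add extra coins, each belonging to only one row or only one column, until every row and every column has exactly $M$ coins. The coins are independent and show heads with probability $b$.

In the second round, erase bit $j$ if some coin in row $j$ shows heads. Omit $i$ from $S$ if all coins in column $i$ show heads. Then the two rounds together erase the bits independently with probability $\alpha$. The elements of $I$ are omitted from $S$ independently with the constant probability $\eta=b^M$.

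Suppose that bit $j$ survives both rounds. Then $j\notin U'$, and every element of $I$ within distance $2\ell$ of $j$ belongs to $S$. By property b), bit $j$ is $D$-determined by $S$ once $D\geqslant M$.

Apply Theorem 6 with $\theta=\exp(-2\gamma n^{2/5})$. Since $D=\lfloor\beta_0n\rfloor$, condition (3) holds for small enough $\gamma$. The resulting vector $f$ satisfies i), and iii) holds because $2\theta n\leqslant\exp(-\gamma n^{2/5})$ for large $n$. By property c), $f$ vanishes on all but $\delta n/3$ bits of $U'$. Finally, $U'\subseteq U$, and (2) gives $|U\setminus U'|\leqslant\delta n/3+o(n)$. After discarding a further $o(1)$ fraction of graphs, this too holds w.h.p. given the graph, and it proves ii). □

### B. The Threshold

*Corollary 10:* For a random regular code, the following statements hold w.h.p.

i) If $\alpha<\alpha_{\mathrm{BP}}$, the polytope of [1] decodes all but $o(n)$ bits at tolerance $1/n$.

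ii) If $\alpha_{\mathrm{BP}}<\alpha<1$, any relaxation of size $\exp(o(n^{2/5}))$, fixed before transmission, leaves at least $\alpha\psi_\alpha^{d_v}n-o(n)$ bits undecoded at tolerance $\exp(-o(n^{2/5}))$. Up to $o(n)$, this is the number left by BP.

*Proof:* For i), put $z_j=1-c_jx_j$. In the polytope of [1], each $z_i$ is at most the sum of the other $z_j$ in any check that contains $i$. So a bit recovered within $r$ iterations of BP has $z_i\leqslant d_c^{\,r}\operatorname{cost}(x)$. Below the threshold, the fraction of bits not recovered within $r$ iterations tends to zero as $r$ grows. Part ii) follows from Theorem 8 and (2), since $\delta$ is arbitrary. □

### C. Erasures and a Few Errors

The next statement makes no assumption about precision.

*Corollary 11:* Fix $\alpha\in(\alpha_{\mathrm{BP}},1)$, an integer $k\geqslant1$, and $\delta>0$. Suppose that the channel erases each bit with probability $\alpha$ and then flips $k$ uniformly chosen unerased bits. There is a $\gamma>0$ such that, w.h.p. over the random regular code, exact minimization over any relaxation of size at most $\exp(\gamma n^{2/5})$ fails with probability at least

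$$1-(1-\psi_\alpha^{d_v})^k-\delta-o(1).$$

*Proof:* Consider a second experiment. Erase each bit with probability $\alpha$, choose $k$ of the erased bits uniformly, and deliver those bits flipped. In both experiments, the pattern is uniform given the number of erasures. That number is binomial in the first experiment, and binomial minus $k$ in the second. So the total variation distance between the experiments is $o(1)$.

In the second experiment, apply Theorem 8 to the initial erasures, with $\alpha\delta/k$ in place of $\delta$. By (2), $f$ vanishes on at least a fraction $\psi_\alpha^{d_v}-\delta/k-o(1)$ of them. With the stated probability, it therefore vanishes on one of the $k$ chosen bits. In that case $\operatorname{cost}(f)\leqslant2k-1$, whereas $\operatorname{cost}(c)=2k$. By part iii) of the theorem, $\operatorname{cost}(x)<\operatorname{cost}(c)$. □

## VI. Discussion

For random regular codes on the BEC, the original LP of [1] already has the best threshold of any relaxation whose size and inverse tolerance are $\exp(o(n^{2/5}))$. Within these limits, redundant checks, state variables, and semidefinite constraints give no improvement.

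Three questions remain. The first is whether the tolerance can be removed. A small relaxation could in principle come extremely close to $f$ and still exclude it, and our analytic argument cannot detect this. The second is whether $n^{2/5}$ can be replaced by $n$. The finer decompositions in [11], [12] suggest that it can. The third is whether the BP threshold is an upper bound on other symmetric channels for all degrees. Lemma 9 uses the linear structure of erasures, and we do not know a substitute for it.

## Appendix I
## Proving Lemma 3

Let $T_z$ multiply the degree-$j$ part of a function by $z^j$. On $\Omega_p$, it acts separately for each set of nonzero coordinates. We use two published inequalities.

The first is the Schatten $4$-norm case of an inequality of Ando [17]. For positive semidefinite $X$ and $Y$,

$$\operatorname{tr}(X^{1/2}-Y^{1/2})^4\leqslant\operatorname{tr}(X-Y)^2. \tag{4}$$

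The second is due to Eskenazis and Ivanisvili [18, Theorem 11], taken with exponent $4/3$. If a function $h$ on a Boolean cube has no Fourier coefficients of degree less than $d$, then for $t\geqslant0$,

$$\|T_{e^{-t}}h\|_{4/3}\leqslant\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^d\|h\|_{4/3},\qquad\vartheta=\tanh(t/2)^{3/2}. \tag{5}$$

The operators $W^\uparrow$ and $W^\downarrow$ never flip a sign. The next lemma shows that, nevertheless, each of them is a noise operator composed with an $L^4$ contraction.

*Lemma 12:* There is an absolute constant $\kappa\geqslant4$ such that, for $1\leqslant z\leqslant(p'/p)^{1/\kappa}$, both $T_zW^\uparrow$ and $T_zW^\downarrow$ are $L^4$ contractions on real functions.

*Proof:* The two operators are adjoint. It is therefore enough to show that $T_zW^\downarrow$ is an $L^q$ contraction for $q=4$ and $q=4/3$. It is a tensor product, so it is enough to treat one coordinate.

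Let

$$\Phi(t)=\tfrac12\big(|1+t|^q+|1-t|^q\big)-1.$$

For $t>0$, the ratio $t\Phi'(t)/\Phi(t)$ is continuous. It tends to $2$ as $t\to0$ and to $q$ as $t\to\infty$. Let $\kappa\geqslant4$ bound this ratio for both values of $q$. Then $\Phi(zt)\leqslant z^\kappa\Phi(t)\leqslant(p'/p)\Phi(t)$ for all real $t$.

Write $g(0)=a$ and $g(\pm1)=b\pm h$. The function $T_zW^\downarrow g$ equals $b\pm zh$ at $\pm1$, and it equals $((1-p')a+(p'-p)b)/(1-p)$ at $0$. For $b\neq0$, convexity gives

$$\begin{aligned}\|T_zW^\downarrow g\|_q^q&\leqslant(1-p')|a|^q+(p'-p)|b|^q+p|b|^q\big(1+\Phi(zh/b)\big)\\&\leqslant(1-p')|a|^q+p'|b|^q\big(1+\Phi(h/b)\big)=\|g\|_q^q.\end{aligned}$$

The case $b=0$ follows by continuity. □

*Lemma 13:* Suppose that $0<t\leqslant1$ and $p'/p\geqslant e^{\kappa t}$. Let $W$ be $W^\uparrow$ or $W^\downarrow$. For every real function $g$, there is a function $\tilde g$ of degree at most $D/2$ with

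$$\|Wg-\tilde g\|_4\leqslant\exp\big(-D(t/4)^{3/2}\big)\|g\|_4.$$

*Proof:* Write $Wg=T_{e^{-t}}g'$, where $\|g'\|_4\leqslant\|g\|_4$ by Lemma 12. Fix the set of nonzero coordinates, and put $d=\lfloor D/2\rfloor+1$. On the resulting cube, duality expresses the $L^4$ distance from $T_{e^{-t}}g'$ to the polynomials of degree less than $d$ as

$$\sup_h\mathbb E[g'\,T_{e^{-t}}h].$$

The supremum is over all $h$ with $\|h\|_{4/3}\leqslant1$ and no coefficients of degree less than $d$. By (5), it is at most $e^{-2\vartheta d}$ times the $L^4$ norm of $g'$ on that cube. We have $2d\geqslant D$ and $\vartheta\geqslant(t/4)^{3/2}$. Now take fourth powers and average over the set of nonzero coordinates. □

*Proof of Lemma 3:* We follow the variance recursion of [11], measuring its progress in $L^2$. Let $k=O(\ln(s/\epsilon))$ be the least integer with $9s^23^{-k/2}\leqslant\epsilon$. Insert a geometric progression between $p$ and $p'$, and write $W=W_{k-1}\cdots W_0$ accordingly. Lemma 13 applies to each factor with $t=\eta/(2\kappa k)$. For large $C$, its error factor is at most $3^{-k/2}$.

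Starting from $F_0=F$, define

$$R_j=W_j\big(F_j^{1/2}\big),\qquad F_{j+1}=W_jF_j-R_j^2.$$

At a given point, $W_jF_j$ is the mean of a random matrix. Let $X$ and $Y$ be two independent copies of that matrix. Then

$$F_{j+1}=\tfrac12\,\mathbb E\big(X^{1/2}-Y^{1/2}\big)^2.$$

Thus $0\preceq F_{j+1}\preceq W_jF_j$, and so $\|F_{j+1}\|\leqslant\|W_jF_j\|$. By convexity and (4), we also have $\operatorname{tr}F_{j+1}^2\leqslant\frac14\mathbb E\operatorname{tr}(X-Y)^2$. Averaging over the point gives

$$\|F_{j+1}\|^2\leqslant\tfrac12\big(\|F_j\|^2-\|W_jF_j\|^2\big).$$

Together these bounds give $3\|F_{j+1}\|^2\leqslant\|F_j\|^2$. Hence $\|F_j\|\leqslant3^{-j/2}\|F\|$.

Each entry of $F_j^{1/2}$, and therefore each entry of $R_j$, has $L^4$ norm at most $\|F_j\|^{1/2}$. By Lemma 13, there is a symmetric $\tilde R_j$ of degree at most $D/2$ whose entries differ from those of $R_j$ by at most $3^{-k/2}\|F_j\|^{1/2}$ in $L^4$. By Hölder's inequality, each entry of $R_j^2-\tilde R_j^2$ then has $L^2$ norm at most $3s\,3^{-k/2}\|F_j\|$. So

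$$\|R_j^2-\tilde R_j^2\|\leqslant3s^23^{-k/2}\|F_j\|.$$

Unrolling the recursion gives

$$WF=F_k+\sum_{j=0}^{k-1}W_{k-1}\cdots W_{j+1}\big(R_j^2\big).$$

Let $Q$ be the sum over $j$, with $\tilde R_j$ in place of $R_j$. Then $Q\succeq0$, its degree is at most $D$, and

$$\|WF-Q\|\leqslant\Big(1+3s^2\sum_{j\geqslant0}3^{-j/2}\Big)3^{-k/2}\|F\|\leqslant\epsilon\|F\|.\qquad\square$$

## Appendix II
## Proving Lemma 9

We first restrict the possible short dual words, and then put the checks outside the stopping set into triangular form. The counting arguments use the configuration model, in which the $N=nd_v$ variable sockets are matched uniformly to the check sockets. The resulting graph is simple with probability bounded away from zero, so statements that hold w.h.p. carry over.

The first claim is a version of Gallager's counting argument [19].

*Claim 14:* For every $\beta_1>0$ there is a $\beta>0$ such that, w.h.p., every dual word of size at most $\beta n$ is a sum of at most $\beta_1n$ checks.

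*Proof:* Let $H$ be the binary entropy function in nats. Fix a set $w$ of variables and a set $J$ of $\mu m$ checks. The edges of $J$ occupy a uniformly random set of $\mu N$ variable sockets. The sum of $J$ equals $w$ exactly when this set has a prescribed parity at each variable.

Choose uniformly among the socket sets of this size with those parities, if there are any. At each variable, any one of the $d_v$ socket indicators is determined by the others. Their joint entropy is therefore at most $1-1/d_v$ times the sum of their individual entropies. By subadditivity and concavity, there are at most $e^{(N-n)H(\mu)}$ such sets. So the sum of $J$ equals $w$ with probability at most $(N+1)e^{-nH(\mu)}$.

There are at most $e^{mH(\mu)}$ choices of $J$ and, for $\beta<1/2$, at most $e^{nH(\beta)}$ choices of $w$. Hence w.h.p. every $J$ whose sum has size at most $\beta n$ satisfies $(n-m)H(\mu)\leqslant2nH(\beta)$. For small $\beta$, this forces $\mu$ or $1-\mu$ to be at most $\min\{\beta_1,1/(2d_c)\}$.

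Suppose that $1-\mu$ is the small one. If $d_v$ is even, the complement of $J$ has the same sum, and we use it instead. If $d_v$ is odd, the sum of $J$ has size at least $n-d_c(1-\mu)m\geqslant n/2$, which is impossible. □

Let $\mathcal T$ be the set of checks that have a neighbor in $U$.

*Claim 15:* There is a $\beta_1>0$ with the following property. Let $\mathcal T_0$ be the union of all sets $J\subseteq\mathcal T$ such that $|J|\leqslant\beta_1n$ and the sum of $J$ has at most one element in $U$. Then w.h.p. $|\mathcal T_0|=o(n)$.

*Proof:* Run the peeling form of BP, exposing only the edges of known variables. When it stops, the $N'=d_v|U|$ sockets of $U$ are still matched uniformly to the remaining check sockets. Every check in $\mathcal T$ has at least two remaining sockets. By (1) and (2), we may assume that $N'$ and $m_2$ are of order $n$, and that

$$\frac{2(d_v-1)m_2}{N'}=\lambda(\xi_\alpha)+o(1)<1. \tag{6}$$

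Consider the nonempty sets $J\subseteq\mathcal T$ with a total of $E\leqslant d_c\beta_1n$ remaining sockets. For $0<z\leqslant1$, their number is at most $z^{-E}\exp(m_2z^2+mz^3)$. Taking $z^2=E/(2m_2)$ bounds this by

$$e^{O(\sqrt{\beta_1})E}\,(2em_2/E)^{E/2}. \tag{7}$$

Let $g_0(z)$ and $g_1(z)$ be the even and odd parts of $(1+z)^{d_v}$. For a given $J$, the probability that at most one variable of $U$ receives an odd number of its edges is at most

$$z^{-E}g_0(z)^{|U|}\big(1+|U|g_1(z)\big)\Big/\binom{N'}{E}$$

for every $z>0$. Take $z^2=E/((d_v-1)N')$. Then $g_0(z)^{|U|}\leqslant e^{E/2+O(\beta_1)E}$ and $|U|g_1(z)=O(\sqrt{nE})$. Using $E!\leqslant e\sqrt E(E/e)^E$, the probability is at most

$$O(E\sqrt n)\,e^{O(\beta_1)E}\Big(\frac{(d_v-1)E}{eN'}\Big)^{E/2}. \tag{8}$$

By (6), for small $\beta_1$ the product of (7) and (8) is $O(E\sqrt n\,\rho^E)$ for a constant $\rho<1$. Since $|J|\leqslant E$, summing over $E$ shows that the conditional expectation of $|\mathcal T_0|$ is $O(\sqrt n)$. □

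Next, give each variable $v$ an independent uniform time $t_v\in[0,1]$. The unerased variables are those with $t_v\leqslant t^*=1-\alpha$. Starting from $\tau^0_{a\to v}=1$, define

$$\tau^r_{v\to a}=\min\Big\{t_v,\ \min_{b\neq a}\tau^r_{b\to v}\Big\},\qquad\tau^{r+1}_{a\to v}=\max_{v'\neq v}\tau^r_{v'\to a}.$$

Here $b$ ranges over the checks of $v$, and $v'$ over the variables of $a$. If the variables are revealed in order of time, these are the times at which the BP messages of iteration $r$ become unerased.

On the infinite tree, these times decrease with $r$ to limits $\tau$ that satisfy the same recursion. For $t\leqslant t^*$, density evolution gives

$$\Pr[\tau_{v\to a}>t]=\xi_{1-t},\qquad\Pr[\tau_{a\to v}>t]=\psi_{1-t}.$$

In particular, the limits have no atoms in $[0,t^*]$. Say that check $a$ *solves* its neighbor $v$ if

$$\tau_{a\to v}\leqslant t^*\quad\text{and}\quad\tau_{a\to v}<\tau_{v\to a}. \tag{9}$$

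In that case, draw an arrow to $v$ from each other neighbor of $a$.

By the recursion, each check solves at most one variable, and each variable is solved by at most one check. Almost surely, a check solves a variable exactly when at most one of its incoming times exceeds $t^*$. This event has probability

$$p_0=(1-\xi_\alpha)^{d_c}+d_c\xi_\alpha(1-\xi_\alpha)^{d_c-1}.$$

By (2), the number of checks of $G$ outside $\mathcal T$ is $p_0m+o(n)$.

*Claim 16:* On the tree, the probability that a given variable starts or ends a directed walk of $\ell$ arrows tends to zero as $\ell\to\infty$.

*Proof:* Such a walk follows a path $v_0,a_1,v_1,\ldots,a_\ell,v_\ell$ without backtracking, in which $a_j$ solves $v_j$. Put $\sigma_j=\tau_{a_j\to v_j}$. By (9), $\tau_{v_j\to a_{j+1}}=\sigma_j$. Hence $\sigma_1\leqslant\cdots\leqslant\sigma_\ell\leqslant t^*$.

For each $1\leqslant j<\ell$, two conditions hold.

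- The $d_c-2$ times entering $a_j$ from outside the path are at most $\sigma_j$.
- The time $t_{v_j}$, and the $d_v-2$ times entering $v_j$ from outside the path, exceed $\sigma_j$.

For a fixed path, all of these side times are independent.

Divide $[0,t^*]$ into $k$ intervals of length $\Delta$. Since the $\sigma_j$ are monotone, there are at most $(\ell+1)^k$ ways to assign them to intervals. If $\sigma_j$ is assigned to $[t,t+\Delta]$, the two conditions imply an event about the side times alone, of probability

$$(1-\xi_{1-t-\Delta})^{d_c-2}\,(1-t)\,\psi_{1-t}^{\,d_v-2}.$$

Multiply this by the number $(d_v-1)(d_c-1)$ of ways to extend the path. As $\Delta\to0$, the product tends uniformly to $\lambda(\xi_{1-t})\leqslant\lambda(\xi_\alpha)<1$. So for a large fixed $k$, it is at most a constant $\rho<1$. The expected number of walks is then $O((\ell+1)^k\rho^\ell)$. □

We transfer this structure to $G$. A *pivot system* is a set of adjacent pairs $(a,v)$ with $a\notin\mathcal T$, in which no check or variable occurs twice. It defines arrows as above. A check is *exceptional* if it lies in $\mathcal T_0$, or if it lies outside $\mathcal T$ and is not a pivot check. Let $Z$ be the set of variables from which a neighbor of an exceptional check can be reached along zero or more arrows.

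*Claim 17:* For every $\zeta>0$ there is an $\ell$ such that, w.h.p., $G$ has a pivot system with no directed walk of $\ell$ arrows and with $|Z|\leqslant\zeta n$.

*Proof:* Choose $\ell_0$ so that the probability in Claim 16 is less than $\zeta/2$. Put $M_0=d_c^{\,\ell_0+1}$. Then choose $\ell$ so that this probability is less than $\zeta/(4M_0)$.

Call $(a,v)$ a *candidate* if it satisfies (9) with $\tau^r$ in place of $\tau$. BP then recovers every neighbor of $a$, so $a\notin\mathcal T$. Discard each candidate that shares a node with another candidate. Also discard each candidate whose variable ends a walk of $\ell$ candidate arrows. What remains is a pivot system with no walk of $\ell$ arrows.

These rules depend only on neighborhoods of bounded radius. Their frequencies in $G$ therefore converge in probability to the corresponding probabilities on the tree [4]. On the tree, ties at or below $t^*$ have probability zero. So the probability that candidacy differs from (9) tends to zero as $r\to\infty$.

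For a large fixed $r$, it follows that w.h.p. fewer than $\zeta n/2$ variables start a walk of $\ell_0$ arrows, and that there are at least $p_0m-\zeta n/(3M_0)$ pivots. By Claim 15, at most $\zeta n/(2M_0)$ checks are then exceptional.

Each variable has at most $d_c-1$ incoming arrows. So at most $M_0$ variables reach the neighborhood of a given check in fewer than $\ell_0$ arrows. Every other member of $Z$ starts a walk of $\ell_0$ arrows. Thus $|Z|\leqslant\zeta n$. □

*Proof of Lemma 9:* Take $\beta_1$ from Claim 15 and then $\beta$ from Claim 14. Apply Claim 17 with $\zeta=\min\{\delta,\beta/2\}$, and put $\beta_0=\beta/5$. Call a variable a *parameter* if it lies outside $U$ and is not a pivot variable. Let $I_0$ be the set of parameters in $Z$, and let $I$ be the set of remaining parameters.

A pivot variable is the product of the other variables of its check, and all of those lie outside $U$. Repeated substitution ends after fewer than $\ell$ steps. This proves b).

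Now let $w$ be a dual word of size at most $\beta n$ that contains no pivot variable and at most one element of $U$. We show that

$$w\subseteq Z. \tag{10}$$

By Claim 14, $w$ is the sum of a set $J$ of at most $\beta_1n$ checks. The sum of $J\cap\mathcal T$ has at most one element in $U$, so $J\cap\mathcal T\subseteq\mathcal T_0$. Every check of $J$ is thus either exceptional or a pivot check.

Suppose that $(a,v)$ is a pivot with $a\in J$. Since $v\notin w$, another check $a'\in J$ contains $v$. If $a'$ is exceptional, then $v\in Z$. Otherwise there is an arrow from $v$ to the pivot variable of $a'$, and we repeat the argument there. The process stops, because walks have bounded length. So $v\in Z$, and hence all neighbors of $a$ are in $Z$. The neighbors of exceptional checks are in $Z$ by definition. This proves (10).

A dual word contained in $I_0\cup I$, with at most $2D$ elements in $I$, has size at most $\beta n/2+2D\leqslant\beta n$. By (10), it has no element in $I$. This proves a).

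Finally, suppose that $i\in U$ is $D$-determined by $I$. The dual word that witnesses this contains $i$ and has size at most $1+D+\beta n/2\leqslant\beta n$. By (10), $i\in Z$. Since $|Z|\leqslant\delta n$, this proves c). □
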